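# Optimal Placement and Causal Control of Energy Storage under Small Independent Load Fluctuations

Claude

*Autonomous unpublished manuscript*

***Abstract*— We consider the joint placement and real-time control of ideal storage devices with hard energy limits, on a continuous radial network with linearized power flow. Loads consist of a common periodic shape and Gaussian fluctuations of amplitude $\varepsilon$, independent across locations and time slots. For every positive budget and every forecast horizon, we determine the minimum avoidable loss up to a factor $1+o(1)$ as $\varepsilon\to0$. It is attained by adding to a deterministic plan a reserve with density proportional to $(r\sigma^4)^{1/3}$, where $r$ is the local resistance and $\sigma^2$ the local variance. Suppose the budget exceeds what flattens the mean load by a fixed amount $S$. Then this reserve profile is the only asymptotically optimal one, the loss is of order $\varepsilon^4\log^2(1/\varepsilon)/S^2$ with an explicit constant, and perfect foresight is asymptotically worth a doubling of the reserve.**

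## I. Introduction

Storage in a distribution network flattens the predictable daily load and absorbs fluctuations around it. The first task is well understood. When all loads have the same deterministic shape, Tang and Low [1], [2] prove that loss-minimizing storage lies beyond a threshold location, and that capacity per unit of load increases towards the leaves. Other deterministic structural results appear in [3]. The effect of independent Gaussian deviations from the common shape is examined in [1] only by simulation. That paper asks for a quantitative account of such deviations, and for a theory that models uncertainty directly.

The second task is a stochastic control problem with one hard state constraint per device. Existing analyses treat the marginal value at zero capacity [4], a stylized choice between central and local storage [5], or batteries that never fill or empty [6]. The closest work is that of Kanoria, Montanari, Tse and Zhang [7]. They design controllers for homogeneous infinite grids through a linear-quadratic surrogate, and determine a reliability cost up to logarithmic factors in several regimes. They do not optimize placement.

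This paper makes two contributions, both for the linearized model with ideal devices and small independent Gaussian fluctuations. First, we find the optimal loss with its exact leading constant, over all placements and all policies with a given forecast horizon. We know of no earlier result of this precision for a network of many hard-limited devices under causal control. Second, we identify the optimal placement. The budget splits into a deterministic part and a reserve. The reserve obeys a local cube-root rule that depends neither on the distance to the substation nor on the forecast horizon.

Our method borrows two ideas. One is the observation in [7] that a line with storage resembles a two-dimensional grid. The other is the scale-by-scale analysis of planar random matching, which goes back to [8]; see [9] for Shor's variant with a hard limit in one coordinate, and [10], [11] for sharp constants. Matching is an offline problem and is analogous to our case of perfect foresight. Here the operator must also respect causality, and the capacities are decision variables.

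## II. Problem Formulation

### A. Network and Load Model

The network $\mathcal T$ is a tree made of finitely many line segments and rooted at the substation. The part downstream of a location $\xi$ is $\mathcal T_\xi$, and $r(\xi)$ is the resistance per unit length. In slot $t=1,2,\dots$ the background injection is
$$\alpha(\xi)p(t)+\beta(\xi)+\varepsilon\,\sigma(\xi)w_t(\xi).$$
We assume the following.

- C1: $r,\alpha,\beta,\sigma$ are continuous on each closed segment, and $r,\alpha,\sigma>0$.
- C2: $p$ has integer period $T_0$ and mean zero.
- C3: The $w_t$ are independent standard Gaussian white noises on $\mathcal T$.

We write $w_t=W_t-W_{t-1}$ for a cylindrical Brownian motion $W$. Let $\mathcal F_t$ be generated by $W$ up to time $t$ and by an independent random seed. The paths of $W$ inside the slots amount to extra randomization.

Define $\Theta$ by $\Theta(t)-\Theta(t-1)=p(t)$ and $\min\Theta=0$. The capacity density that flattens the mean load, and its total, are
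$$\bar B=\alpha\max\Theta,\qquad B_m=\int_{\mathcal T}\bar B .$$

### B. Storage Model

A *plan* consists of a deterministic capacity density $B\ge0$ with $\int B\le B_{\rm tot}$, and states of charge $b_t(\xi)$ such that
$$0\le b_t\le B\ \text{ almost surely},\qquad b_t\text{ is }\mathcal F_{t+H}\text{-measurable}.$$
Here $H\in\{0,1,\dots,\infty\}$ is the forecast horizon. The case $H=0$ is causal control, and $H=\infty$ is perfect foresight.

### C. Optimal Placement and Sizing

In the linearized branch-flow model [12], [1], the flow towards the substation is $\int_{\mathcal T_\xi}\beta+P_t(\xi)$, where
$$P_t(\xi)=\int_{\mathcal T_\xi}\big(\alpha p(t)+\varepsilon\sigma w_t-b_t+b_{t-1}\big).$$
The time average of $\mathbb EP_t$ tends to zero. The mean loss is therefore a constant plus the *avoidable loss*
$$J=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\int_{\mathcal T}rP_t^2 .$$
Let $J_\varepsilon(B_{\rm tot})$ be the infimum of $J$ over all plans. Let $J_0(B_{\rm tot})$ be the infimum over deterministic $T_0$-periodic plans when $\varepsilon=0$. This is the problem of [1], [2] in slotted time.

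## III. Optimal Solution

### A. The Optimal Loss

Define
$$\kappa=\frac{3\,\Gamma(1/3)^6}{2^{14/3}\pi^2}\approx4.424,\qquad Z=\int_{\mathcal T}(r\sigma^4)^{1/3},$$
$$\Lambda(N,H)=\log N-\tfrac12\log\min\{N,H+1\},$$
$$R_\varepsilon(S)=\frac{\kappa Z^3}{\pi^2}\,\frac{\varepsilon^4\Lambda(S^2/\varepsilon^2,H)^2}{S^2}.$$

**Theorem 1 (Optimal loss):** Suppose C1–C3 hold. As $\varepsilon\to0$,
$$J_\varepsilon(B_{\rm tot})=(1+o(1))\min_{\varepsilon^{5/6}\le S\le B_{\rm tot}}\big\{J_0(B_{\rm tot}-S)+R_\varepsilon(S)\big\},\tag{1}$$
uniformly in $H$ and in $B_{\rm tot}$ on compact subsets of $(0,\infty)$. This value is attained asymptotically by superposing a deterministic plan of budget $B_{\rm tot}-S$ and a reserve of density $S(r\sigma^4)^{1/3}/Z$.

For fixed $B_{\rm tot}<B_m$, formula (1) reduces to $J_\varepsilon\to J_0$. Its main content lies near and above $B_m$, where the deterministic model gives further capacity little or no value.

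### B. Optimal Storage Placement and Capacity

Call a family of plans *asymptotically optimal* if $J/J_\varepsilon(B_{\rm tot})\to1$.

**Theorem 2 (Structural properties):** Suppose C1–C3 hold, let $\varepsilon\to0$, and let $H$ depend arbitrarily on $\varepsilon$.

1) If $B_{\rm tot}=B_m+S$ with $S>0$ fixed, then
$$J_\varepsilon(B_{\rm tot})\sim\frac{\kappa Z^3}{\pi^2S^2}\,\varepsilon^4\Lambda(\varepsilon^{-2},H)^2 .$$
2) In that case the placement
$$B^*=\bar B+\frac SZ\,(r\sigma^4)^{1/3}\tag{2}$$
supports an asymptotically optimal family. The placements of every asymptotically optimal family converge weakly to $B^*$.
3) If $B_{\rm tot}=B_m>0$, then $J_\varepsilon(B_m)$ is of order $(\varepsilon^2\log(1/\varepsilon))^{6/5}$.

For similar independent customers, $\sigma^2$ is proportional to $\alpha$. The reserve per unit of load in (2) is then proportional to $(r/\alpha)^{1/3}$. It decreases towards the leaves wherever $\alpha/r$ increases, so the monotonicity found in [1] does not extend to the reserve.

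Spending exactly $B_m$ on flattening the mean load leaves a loss of order $\varepsilon^2$. Part 3) shows that diverting a small amount to the reserve improves the exponent.

The parameter $\varepsilon^{-2}$ plays the role of the number of customers, as the discrete version shows.

**Theorem 3 (Discrete linear network):** Suppose C1 and C2 hold on $\mathcal T=[0,1]$. Let $r_i,\alpha_i,\beta_i,\sigma_i^2$ be the averages of $r,\alpha,\beta,\sigma^2$ over $[(i-1)/n,i/n]$. Consider a linearized feeder of $n$ buses with resistances $r_i$ and injections $\alpha_ip(t)+\beta_i+\sigma_i\zeta_{it}$, where the $\zeta_{it}$ are independent standard normals. With budget $n(B_m+S)$ and $S>0$ fixed, its minimum avoidable loss is
$$(1+o(1))\,\frac{\kappa Z^3}{\pi^2S^2}\;n\,\Lambda(n,H)^2\qquad(n\to\infty).$$

### C. Optimal Schedule and the Value of Forecasts

In Theorem 3, a horizon $H\approx n^h$ with $0\le h\le1$ multiplies the reserve needed for a given loss by $1-h/2$. A bounded horizon has no value at leading order, and perfect foresight halves the reserve.

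The following outline explains the schedule and the constant. On each spatial scale, adding variance $v$ to the state of charge allows the mean-square flow to be reduced to $a^2/v$. The coefficient $a$ is halved when the forecast covers the time constant of that scale. Averages of the state of charge over shrinking cells form a martingale, which must stay within the capacity limits. The schedule therefore uses less variance inside cells that are nearly full or empty. Optimizing this choice leads to the equation $F''=2F^2$, whose solution determines $\kappa$.

## IV. Proofs

### A. The Unit Feeder

Let $F$ solve $F''=2F^2$ with $F(0)=\kappa$ and $F'(0)=0$. Then $F'^2=\frac43(F^3-\kappa^3)$. The beta integral gives
$$\kappa=\tfrac34\Big(\int_1^\infty(y^3-1)^{-1/2}dy\Big)^2,$$
so $F$ blows up exactly at $\pm1$. The function $g=F^{-1/2}$ satisfies
$$|g'|\le1,\qquad 0<g(x)\le1-|x|\qquad\text{on }(-1,1).\tag{3}$$

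The *unit feeder* with parameters $N,H$ is the following system on $[0,1]$:
$$\partial_xP_t=b_t-b_{t-1}-N^{-1/2}w_t,\qquad |b_t|\le1,\qquad b_t\text{ is }\mathcal F_{t+H}\text{-measurable}.\tag{4}$$
Write $\|\cdot\|$ for the $L^2$ norm, and put $\mathcal J=\kappa\Lambda(N,H)^2/(4\pi^2N^2)$.

**Proposition 1 (Unit feeder):** As $N\to\infty$, uniformly in $H$:

1) Some solution of (4) has $P_t(1)=0$, $\mathbb EP_t=0$, $\mathbb EP_t(0)^2=o(\mathcal J)$ and $\mathbb E\|P_t\|^2\le(1+o(1))\mathcal J$, uniformly in $t$.
2) Every solution of (4) has $T^{-1}\sum_{t\le T}\mathbb E\|P_t\|^2\ge(1-o(1))\mathcal J$ for all $T\ge N^2$.

An interval of length $l$ with $\sigma=1$ and capacity density $c$ rescales to (4) with $N=c^2l/(4\varepsilon^2)$. The value $\mathcal J$ then corresponds to a mean-square flow of
$$\kappa\,\varepsilon^4\Lambda(N,H)^2/(\pi^2c^2).\tag{5}$$
Multiplying $N$ by a constant changes $\Lambda$ only by $O(1)$.

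In the next two subsections $L=\log N$, so that $L/2\le\Lambda\le L$. We fix a small $\eta>0$ and a large integer $M$, and constants $C$ may depend on both. The cells of level $k$ are the $M$-adic intervals of length $\ell_k=M^{-k}$, and $\Pi_k$ denotes averaging over these cells.

### B. Proof of Proposition 1(1)

We use the Brownian taboo process [13]. For a Brownian motion $\mathsf w$, the solution of
$$de^\delta=-\tfrac{\pi}{2\delta}\tan\big(\tfrac{\pi e^\delta}{2\delta}\big)\,d\tau+d\mathsf w$$
stays in $(-\delta,\delta)$ and has stationary density $\delta^{-1}\cos^2(\pi e/2\delta)$. We always start it from this density. Its drift then has second moment $\pi^2/(4\delta^2)$.

**Lemma 1 (Bounded scalar controller):** Let $\gamma\in\{\frac12,1\}$. There are constants $C,h>0$ such that, for all small $\delta$, one can construct from $\mathsf w$ and an independent seed processes with
$$dy=z\,d\tau+d\mathsf w,\qquad d\tilde y=\tilde z\,d\tau,\qquad |y|,|\tilde y|\le C,\qquad |y-\tilde y|\le\delta .$$
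At every $\tau\ge0$ they satisfy
$$\mathbb E\tilde y=\mathbb Ez=0,\qquad\mathbb E\tilde y^2\le1,\qquad\mathbb Ez^2\le(1+\eta)\gamma^2/4,\qquad\mathbb E\tilde z^2\le C\delta^{-2}.$$
Their values at $\tau$ use $\mathsf w$ up to time $\tau$ if $\gamma=1$, and up to time $\tau+h$ otherwise.

*Proof:* Let $G(u)=\gamma e^{-\gamma u/2}$ for $u\ge0$ and $G(u)=(\gamma-1)e^{\gamma u/2}$ for $u<0$. This kernel has a unit jump at zero and $\int G^2=1$. Its derivative away from zero has $\int G'^2=\gamma^2/4$. Compress its argument slightly, and cut it off smoothly so that it vanishes below some $-h$. We can arrange that $\int G^2<1$ and $\int G'^2<(1+\eta)\gamma^2/4$.

Extend $\mathsf w$ to negative times using the seed. Then $y^0=G*d\mathsf w$ satisfies $dy^0=z^0d\tau+d\mathsf w$ with $z^0=G'*d\mathsf w$. The difference $y^0-e^1$ is absolutely continuous. Clip it to $[-C_0,C_0]$ and add $e^1$ back to obtain $y$.

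The drift $z$ equals $z^0$ when the clipping is inactive, and equals the drift of $e^1$ otherwise. Hence $(y,z)\to(y^0,z^0)$ in mean square as $C_0\to\infty$, uniformly in $\tau$. Fix $C_0$ large and put $\tilde y=y-e^\delta$. The means vanish by sign symmetry. ∎

*Spatial modes.* Let $Q$ be a cell of level $k$, and let $1\le j<M$. Define $\psi_{Qj}$ to equal $\sqrt{2/\ell_k}\cos(\pi j(i-\frac12)/M)$ on the $i$th child of $Q$, and zero outside $Q$. Put $K=\lceil L/\log M\rceil$. The functions of levels $k<K$, together with the constant $1$, form an orthonormal basis of the range of $\Pi_K$.

The primitive $\Psi_{Qj}(x)=\int_x^1\psi_{Qj}$ is piecewise linear and supported in $Q$. At the $i$th grid point of $Q$ its absolute value is $\sqrt{2\ell_k}\,\lambda_j|\sin(\pi ji/M)|$, where $\lambda_j=(2M\sin(\pi j/2M))^{-1}$. By convexity,
$$\|\Psi_{Qj}\|\le\ell_k\lambda_j .$$
Moreover $\lambda:=\sum_j\lambda_j=\pi^{-1}\log M+O(1)$ as $M\to\infty$.

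*The policy.* Put $\gamma_k=\frac12$ if $2hN\ell_k\le H$, and $\gamma_k=1$ otherwise. Define
$$a_k=\frac{\gamma_k\lambda}{2N},\qquad s_k=\frac{\sqrt L}N+\sum_{i=k}^{K-1}a_i .$$
Counting levels gives $s_0\sim\lambda\Lambda/(2N\log M)$. Let $k_0=\lceil3\log L\rceil$ and $k^-=\max\{k-k_0,0\}$.

We construct fields $X_k(x,t)$ for real $t\ge0$, starting from $X_0=0$. Each $X_k$ is constant on the cells of level $k$ and absolutely continuous in $t$. Given $X_0,\dots,X_k$, define on each cell $Q$ of level $k$
$$v_k=\frac{a_k}{s_k}\,g(X_{k^-})^2,\qquad A_{Qj}=\Big(\frac{\ell_kv_k\lambda_j}{\lambda}\Big)^{1/2},$$
$$\tau_{Qj}(t)=\int_0^t\frac{dt'}{NA_{Qj}^2},\qquad\mathsf w_{Qj}(\tau_{Qj}(t))=\int_0^t\frac{dW_{t'}(\psi_{Qj})}{\sqrt N A_{Qj}} .$$
The last integral is defined pathwise by integration by parts.

Condition on the entire noise and seeds of the levels below $k$. The amplitudes $A_{Qj}$ are then deterministic, and the $\mathsf w_{Qj}$ are independent Brownian motions. Apply Lemma 1 to each of them with $\gamma=\gamma_k$ and $\delta=1/L$, and evaluate the resulting processes at $\tau_{Qj}(t)$. The moment bounds of the lemma hold conditionally. Set
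$$X_{k+1}=X_k+\sum_{Q,j}A_{Qj}\tilde y_{Qj}\psi_{Qj},\qquad b=e_0+\sum_{k<K}\sum_{Q,j}A_{Qj}y_{Qj}\psi_{Qj}.$$
Here $e_0$ is a rescaled taboo process driven by $N^{-1/2}W(1)$ and confined to $|e_0|<L^{-1/2}$. Its drift has second moment $O(L/N^2)$.

*Step 1: information.* We have $\dot\tau_{Qj}\ge1/(N\ell_k)$. A level with $\gamma_k=\frac12$ therefore adds at most $hN\ell_k$ to the lookahead of the coarser levels, and the other levels add nothing. The geometric sum of these terms is at most $H$.

*Step 2: hard limits.* We claim that
$$|X_k|<1,\qquad g(X_{k^-})/g(X_k)=1+O(k_0L^{-1/4}).\tag{6}$$
Suppose the ratio is at most $2$ up to level $k$. Since $a_i/s_i\le CL^{-1/2}$, we get
$$|X_{i+1}-X_i|\le CL^{-1/4}g(X_i)\qquad(i\le k).$$
By (3), $|X_{k+1}|<1$, and each step changes $g$ by a factor $1+O(L^{-1/4})$. Multiplying at most $k_0$ such factors proves (6) at level $k+1$.

Consequently $|b|\le1+L^{-1/2}+CKL^{-1/4}\delta=1+o(1)$, almost surely.

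*Step 3: the martingale estimate.* Fix $t$ and let $\mu_k=\mathbb E\int F(X_k)$. The increment $X_{k+1}-X_k$ has conditional mean zero. Its conditional mean square, averaged over a cell $Q$, is at most $v_k$. Taylor's formula, the equation $F''=2F^2$ and (6) give
$$\mu_{k+1}\le\mu_k\big(1+(1+O(k_0L^{-1/4}))\,a_k/s_k\big).$$
Now $s_{k+1}=s_k(1-a_k/s_k)$ and $\sum_k a_k/s_k=O(\log L)$. It follows that
$$s_k\mu_k\le(1+o(1))\kappa s_0,\qquad\mathbb E\int\frac{a_k^2}{v_k}\le(1+o(1))\kappa s_0a_k .\tag{7}$$

*Step 4: the flows.* By the product rule,
$$d(A_{Qj}y_{Qj})=N^{-1/2}dW(\psi_{Qj})+\Big(\frac{z_{Qj}}{NA_{Qj}}+\dot A_{Qj}y_{Qj}\Big)dt .$$
Sample $b$ at integer times and take $P_t(1)=0$. Then $P_t$ is the sum of four terms, which we bound in turn. For the three drift terms, Jensen's inequality lets us work at a fixed time.

The first term comes from the unresolved noise $N^{-1/2}(I-\Pi_K)w_t$. It is a Brownian bridge on each finest cell, with mean square $\ell_K/(6N)\le N^{-2}$.

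The second comes from the drift of $e_0$ and has mean square $O(L/N^2)$. It is the only contribution to $P_t(0)$.

The third is, up to sign, $\sum z_{Qj}\Psi_{Qj}/(NA_{Qj})$. Its summands are uncorrelated, since they are conditionally centered and conditionally independent within each level. By (7), its mean square is at most
$$(1+\eta)\sum_k\mathbb E\int a_k^2/v_k\le(1+\eta+o(1))\,\kappa s_0^2 .$$

The fourth is, up to sign, $\sum\dot A_{Qj}y_{Qj}\Psi_{Qj}$. The lag $k_0$ was introduced to control it. We have $|\dot A_{Qj}|\le C\sqrt{\ell_k}L^{-1/4}|\dot X_{k^-}|$, and (7) gives $\mathbb E\int v_k^{-1}\le CL$. Put $u_k=(\mathbb E\|\dot X_k\|^2)^{1/2}$. Differentiating the recursion for $X_k$ yields
$$u_{k+1}\le u_k+u_{k^-}+CL^{3/2}M^k/N .$$
As $M\ge3$, induction gives $u_k\le CL^{3/2}M^k/N$. The fourth term therefore has root mean square at most
$$C\sum_k\ell_ku_{k^-}\le CL^{5/2}M^{-k_0}/N=o(1/N).$$

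Thus $\mathbb E\|P_t\|^2\le(1+\eta+o(1))(\pi\lambda/\log M)^2\mathcal J$. To obtain $|b|\le1$, run the construction with $N/(1+\eta)^2$ in place of $N$ and divide by $1+\eta$. To obtain $\mathbb EP_t=0$, with probability $\frac12$ feed the policy $-W$ and negate its output. Letting $\eta\to0$ and $M\to\infty$ slowly completes the proof. ∎

### C. Proof of Proposition 1(2)

**Lemma 2 (Scalar lower bound):** Let $\zeta_t$ be standard normal, $\mathcal F_t$-measurable and independent of $\mathcal F_{t-1}$. Let $y_t$ be $\mathcal F_{t+H}$-measurable, with $y_t-y_{t-1}=z_t+\zeta_t$. Suppose $\theta\to0$ and $\theta T\to\infty$. Then, uniformly over $y$, with probability $1-o(1)$,
$$\mathcal C:=\sum_{t=1}^T(z_t^2+\theta^2y_t^2)\ge(1-o(1))\,\gamma\theta T .$$
This always holds with $\gamma=\frac12$, and it holds with $\gamma=1$ if $\theta(H+1)\to0$.

*Proof:* The minimum of $\mathcal C$ over all sequences $y$ is a quadratic form in $\zeta_2,\dots,\zeta_T$ with eigenvalues
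$$\frac{\theta^2}{\theta^2+4\sin^2(\pi j/2T)},\qquad1\le j<T .$$
Its mean is at least $(1-o(1))\theta T/2$, and its variance is at most twice its mean. Chebyshev's inequality gives the first claim.

For the second, put $\hat y_t=y_t+\zeta_{t+1}+\dots+\zeta_{t+H+1}$, and let $\hat{\mathcal C}$ be $\mathcal C$ with $\hat y$ in place of $y$. Since $\mathbb E\,\theta^2\sum(\hat y_t-y_t)^2=o(\theta T)$, it suffices to bound $\hat{\mathcal C}$.

Write $\hat y_t=u_t+\zeta_{t+H+1}$, where $u_t=\hat y_{t-1}+z_t$ is $\mathcal F_{t+H}$-measurable. Expand $\hat y_t^2-\hat y_{t-1}^2$ and use $-2\theta\hat y_{t-1}z_t\le z_t^2+\theta^2\hat y_{t-1}^2$. For every $T'\le T$ this gives
$$\theta\sum_{t=2}^{T'}\zeta_{t+H+1}^2\le\hat{\mathcal C}+\theta\hat y_{T'}^2-2\theta\sum_{t=2}^{T'}u_t\zeta_{t+H+1}.$$
Fix $\delta>0$ and consider the event $\hat{\mathcal C}\le\theta T$. On it, some $T'\ge(1-\delta)T$ has $\theta\hat y_{T'}^2\le1/\delta$, and $\theta^2\sum u_t^2\le2\theta T$. Stop the martingale $\theta\sum u_t\zeta_{t+H+1}$ before its predictable variation exceeds $2\theta T$. By Doob's inequality, its maximum is $o(\theta T)$ in probability. The law of large numbers, followed by $\delta\to0$, finishes the proof. ∎

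*Step 1: localization in scale.* Put $m=\lfloor M/\log M\rfloor$, $\rho=2m/M$ and $D_k=\Pi_{k+1}-\Pi_k$. For a cell $Q$ of level $k$ and length $\ell$, define
$$d_Q(f)=\|D_kf\|_{L^2(Q)},\qquad e_Q(f)^2=\sum_{i\ge1}2^{-i}\|D_{k+i}f\|_{L^2(Q)}^2,\qquad n_Q^2=d_Q^2+\rho\,e_Q^2 .$$
Summed over all cells of all levels, each of $d_Q(f)^2$ and $e_Q(f)^2$ totals at most $\|f\|^2$.

Let $\psi$ be a function on $Q$ with $\|\psi\|=1$ and $\|\psi'\|\le\pi m/\ell$. The Poincaré inequality gives $\|D_{k+i}\psi\|\le mM^{-i}$. By Cauchy–Schwarz,
$$|\langle f-\Pi_kf,\psi\rangle|\le d_Q(f)+\rho\,e_Q(f)\le\sqrt{1+\rho}\;n_Q(f).\tag{8}$$

Consider the span of the first $m$ Dirichlet sine modes of $Q$. By eigenvalue interlacing, its mean-zero subspace has an orthonormal basis $\phi_2,\dots,\phi_m$ with orthogonal derivatives and
$$\pi/\ell\le\omega_j:=\|\phi_j'\|\le\pi j/\ell .$$
Put $y_j(t)=\langle b_t,\phi_j\rangle$ and $q_j(t)=\langle P_t,\phi_j'\rangle/\omega_j$. Then (4) gives
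$$y_j(t)-y_j(t-1)=-\omega_jq_j(t)+N^{-1/2}w_t(\phi_j).\tag{9}$$
Applying (8) to sine and cosine polynomials of degree at most $m$ gives
$$|y(t)|^2\le(1+\rho)n_Q(b_t)^2,\qquad|q(t)|^2\le(1+\rho)n_Q(P_t)^2 .\tag{10}$$

*Step 2: the local cost.* Let $\Phi(x)=(1+\eta)^{-2}F(x/(1+\eta))$. It solves $\Phi''=2\Phi^2$, and $1\le\Phi\le\Phi_*:=\Phi(1)$ on $[-1,1]$.

Let $K$ now be the largest level with $N\ell_K\ge L^2$. Put $\gamma_k=1$ if $N\ell_k\ge(H+1)L^2$, and $\gamma_k=\frac12$ otherwise. Redefine
$$a_k=\frac{\gamma_k\log M}{2\pi N},\qquad s_k=\frac{\rho L}N+\sum_{i=k}^{K-1}a_i .$$
Every $s_k$ is of order $L/N$, and $Ns_0=\Lambda/(2\pi)+(\rho+o(1))L$. For $Q$ of level $k<K$, define
$$c_Q(t)=n_Q(P_t)^2+s_{k+1}^2\Big[\int_Q\big(\Phi(\Pi_{k+1}b_t)-\Phi(\Pi_kb_t)\big)+\rho\,\Phi_*^2e_Q(b_t)^2\Big].$$
Since $\Phi''\ge2$, the bracket is at least $n_Q(b_t)^2$.

Let $X_t$ be the mean of $b_t$ on $Q$, and take any window of $T_k=\lceil N\ell L^{-3/4}\rceil$ consecutive slots. We claim that, with probability $1-o(1)$,
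$$\sum_tc_Q(t)\ge(1-\delta_M)\,\ell\,(s_k^2-s_{k+1}^2)\sum_t\Phi(X_t).\tag{11}$$
Here $\delta_M\to0$ as $M\to\infty$, and the estimate is uniform in the cell, the window and the policy.

*Step 3: proof of (11).* The right side is $O(\ell T_kL/N^2)$. So (11) holds trivially unless
$$\sum_tn_Q(P_t)^2\le C\ell T_kL/N^2,\qquad\sum_tn_Q(b_t)^2\le C\ell T_k/L .\tag{12}$$
Assume (12). By Cauchy–Schwarz, the total drift in (9) over the window is $O(\sqrt\ell L^{-1/4})$. By Kolmogorov's inequality, the partial sums of the noise obey the same bound with probability $1-o(1)$. By (10) and (12), $|y(t)|^2\le C\ell/L$ for some $t$. Hence, throughout the window,
$$|y(t)|^2\le C\ell L^{-1/2}.\tag{13}$$

Let $\tilde X_t\in[-1,1]$ be the average of $b_t$ weighted by the first sine mode of $Q$. The same drift and noise estimates show that $\tilde X_t$ stays within $O(L^{-1/4})$ of its first value $x_*$. By (8), $|X_t-\tilde X_t|\le C\ell^{-1/2}n_Q(b_t)$. Writing $\varphi=\Phi(x_*)$, we conclude from (12) that
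$$T_k^{-1}\sum_t\Phi(X_t)=\varphi+o(1).\tag{14}$$

Now fix $t$. If $n_Q(b_t)^2\le\ell L^{-1/4}$, the mean of $b_t$ on every child of $Q$ is $x_*+o(1)$. By Taylor's formula, the bracket in $c_Q(t)$ is then at least $(1-o(1))\varphi^2n_Q(b_t)^2$. If instead $n_Q(b_t)^2>\ell L^{-1/4}$, the bracket exceeds $\varphi^2|y(t)|^2$ by (13). In both cases (10) gives
$$c_Q(t)\ge\frac{1-o(1)}{1+\rho}\sum_{j=2}^m\big(q_j(t)^2+s_{k+1}^2\varphi^2y_j(t)^2\big).$$

The number $\varphi$ is random, so round it down to a fixed geometric grid in $[1,\Phi_*]$ of ratio $1+\rho$. For each $j$ and each grid point $\varphi'$, apply Lemma 2 to (9), scaled by $\sqrt N$, with $\theta=\omega_js_{k+1}\varphi'$. This $\theta$ is of order $L/(N\ell)$. Thus $\theta\to0$ and $\theta T_k\to\infty$, and $\theta(H+1)\to0$ when $\gamma_k=1$. A finite union bound gives, with probability $1-o(1)$,
$$\sum_tc_Q(t)\ge\frac{1-o(1)}{(1+\rho)^2}\cdot\frac{\gamma_ks_{k+1}\varphi T_k}{N}\sum_{j=2}^m\frac1{\omega_j}.$$
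Finally, $\sum_j\omega_j^{-1}\ge\ell(\log m-1)/\pi$ and $s_k^2-s_{k+1}^2\sim2a_ks_{k+1}$. Together with (14), this proves (11).

*Step 4: summation.* Since $c_Q\ge0$ and $1\le\Phi\le\Phi_*$, inequality (11) holds in expectation up to a factor $1-o(1)$. Sum it over cells, levels and disjoint windows. Incomplete windows are negligible because $T\ge N^2$.

Let $\mu_k$ and $\bar J$ be the time averages of $\mathbb E\int\Phi(\Pi_kb_t)$ and $\mathbb E\|P_t\|^2$. We obtain
$$(1+\rho)\bar J+\sum_{k<K}s_{k+1}^2(\mu_{k+1}-\mu_k)+\rho\Phi_*^2s_0^2\ge(1-\delta_M-o(1))\sum_{k<K}(s_k^2-s_{k+1}^2)\mu_k .$$
Summation by parts yields
$$(1+\rho)\bar J\ge s_0^2\mu_0-\Phi_*s_K^2-(\rho+\delta_M+o(1))\Phi_*^2s_0^2 .$$
Here $\mu_0\ge\kappa(1+\eta)^{-2}$, and $\Phi_*$ does not depend on $M$. Let $N\to\infty$, then $M\to\infty$, then $\eta\to0$. ∎

### D. From the Unit Feeder to the Network

Using $\int\sigma^2d\xi$ as arc length replaces $\sigma$ by $1$ and divides $r$ and all densities by $\sigma^2$. This leaves Theorems 1 and 2 unchanged, so we assume $\sigma=1$ in proving them. Let $t_+$ and $t_-$ be phases modulo $T_0$ at which $\Theta$ is largest and smallest, with $t_+=t_-$ if $p=0$.

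**Lemma 3 (Arbitrary reserve on an interval):** Let $I$ be a fixed interval in a segment. Let $b_t$ be $\mathcal F_{t+H}$-measurable and dominated by an integrable function, with $\partial_\xi P_t=b_t-b_{t-1}-\varepsilon w_t$ on $I$. Suppose
$$b_t\le U\ \text{ for }t\equiv t_+,\qquad b_t\ge-V\ \text{ for }t\equiv t_-,$$
where $U,V\ge0$ are deterministic and $\int_I(U+V)\le s$. Then, as $s/\varepsilon\to\infty$,
$$\liminf_{T\to\infty}\frac1T\sum_{t\le T}\mathbb E\int_IP_t^2\ge(1-o(1))\,\frac{\kappa|I|^3\varepsilon^4\Lambda(s^2/\varepsilon^2,H)^2}{\pi^2s^2}.$$

*Proof:* We first make the limits constant in space. Identify $I$ with $[0,|I|]$ and extend its noise to the real line. Treat the noise on the rest of the tree as part of the seed. For $0\le a\le(1-\eta)|I|$, run the policy on the noise translated by $a$, and translate the output back. Average over $a$ and restrict to $I_0=[0,\eta|I|]$.

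The result $(\hat b,\hat P)$ solves the same equation with the same horizon. Its limits are constants $u,v$, which we may enlarge so that $u+v=c:=s/((1-\eta)|I|)$. By Jensen's inequality,
$$\frac1{|I_0|}\mathbb E\int_{I_0}\hat P_t^2\le\frac1{(1-\eta)|I|}\mathbb E\int_IP_t^2 .\tag{15}$$

Next we make both limits hold at the same time. Let $\|\cdot\|_{-1}$ be the norm dual to $\|\phi'\|$ on $H_0^1(I_0)$, and let $\mathcal K=\{f:-v-\eta c\le f\le u\}$. If $f_1\le u$ and $f_2\ge-v-\eta c$, then
$$\operatorname{dist}_{-1}(f_1,\mathcal K)=\sup_{\|\phi'\|\le1}\Big\{\langle f_1,\phi\rangle-u\!\int\!\phi_+-(v+\eta c)\!\int\!\phi_-\Big\}\le\|f_1-f_2\|_{-1}.\tag{16}$$
To see the inequality, test $f_1$ against $\phi_+$ and $f_2$ against $\phi_-$, and use $\|\phi_-'\|\le1$.

Take $t\equiv t_+$, and $t'\equiv t_-$ with $t\le t'<t+T_0$. Put $L=\log(s^2/\varepsilon^2)$. Average $\varepsilon(W_{t'}-W_t)$ over equal cells with length of order $L^{3/2}\varepsilon^2/s^2$, and clip the averages to $[-\eta c,\eta c]$. Call the result $\nu$. The averages have standard deviation $O(sL^{-3/4})$, so the Gaussian tail bound makes the clipping error negligible. Hence
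$$\mathbb E\|\varepsilon(W_{t'}-W_t)-\nu\|_{-1}^2=O(\varepsilon^4L^{3/2}/s^2).$$
Apply (16) with $f_1=\hat b_t$ and $f_2=\hat b_{t'}-\nu$. The distance from $\hat b_t$ to $\mathcal K$ is at most $\sum_{t<i\le t+T_0}\|\hat P_i\|$, plus a term with root mean square $o(\varepsilon^2L/s)$.

Finally, fix a large integer $n$. Sample $\hat b$ at phase $t_+$ once every $nT_0$ slots, and project each sample onto $\mathcal K$. The sampled system has capacity density $(1+\eta)c$, noise amplitude $\varepsilon\sqrt{nT_0}$ and horizon at most $H$. By the triangle and Cauchy–Schwarz inequalities, its long-run root-mean-square flow is at most
$$nT_0(1+2n^{-1/2})\operatorname{rms}(\hat P)+o(\varepsilon^2L/s).$$
Apply Proposition 1(2) in the form (5). The factors $nT_0$ cancel. Now use (15), and let $n\to\infty$ and $\eta\to0$. ∎

For the deterministic part we use a duality formula. For a density $f$,
$$\Big(\int r\Big(\int_{\mathcal T_\xi}f\Big)^2d\xi\Big)^{1/2}=\sup\Big\{\int f\phi:\ \phi(\text{root})=0,\ \int\phi'^2/r\le1\Big\}.\tag{17}$$
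Let $\bar b$ be a periodic schedule of cost $D$. Then $\bar B-\bar b_{t_+}+\bar b_{t_-}$ is a sum of at most $T_0$ of its net injections. Hence, whenever $\phi(\text{root})=0$,
$$\Big|\int\phi\,(\bar B-\bar b_{t_+}+\bar b_{t_-})\Big|\le C\|\phi'\|\sqrt D .\tag{18}$$

**Lemma 4 (Deterministic value):** $J_0$ is continuous, and $J_0(B_m-\Delta)$ is of order $\Delta^3$ for $0\le\Delta\le B_m$. For every $\eta>0$ there is $C_\eta$ such that
$$J_0(x)\le(1+\eta)J_0(x+\delta)+C_\eta\delta^3\qquad(x,\delta\ge0).$$

*Proof:* The case $B_m=0$ is trivial. Otherwise, flatten the load everywhere except within distance $O(\Delta)$ of the root. This saves capacity $\Delta$ at cost $O(\Delta^3)$.

Conversely, take $\phi=\min\{1,\operatorname{dist}(\cdot,\text{root})/d\}$ in (18). This gives $\Delta\le Cd+C\sqrt{D/d}$. Choosing $d=\Delta/(2C)$ proves the lower bound.

The function $f(\Delta)=J_0(B_m-\Delta)^{1/2}$ is convex and vanishes for $\Delta\le0$. It is also Lipschitz, as one sees by scaling a schedule. Convexity and $f(\Delta)\le C\Delta_+^{3/2}$ therefore bound its slope by $C\Delta_+^{1/2}$. Thus
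$$f(\Delta+\delta)\le f(\Delta)+C\delta\Delta_+^{1/2}+C\delta^{3/2}.$$
Young's inequality and the lower bound on $f$ give the last claim. ∎

### E. Proofs of the Theorems

*Proof of Theorem 1, upper bound:* Take a minimizing $S$ in (1), and cut $\mathcal T$ into finitely many short intervals. On each, run the policy of Proposition 1(1), with $c$ equal to the minimum of $Sr^{1/3}/Z$ on that interval.

The flow that each interval sends upstream has mean square $o(R_\varepsilon(S))$. By (5), the cost of the reserve is within a factor $1+o(1)$ of $R_\varepsilon(S)$ when the partition is refined slowly. Add a nearly optimal deterministic plan of budget $B_{\rm tot}-S$. The two costs add because the reserve flows have mean zero.

*Proof of Theorem 1, lower bound:* Take any plan $(B,b)$, with cost $J$. Along a subsequence of horizons $T$, the averages of $\mathbb Eb_t$ over each phase converge weakly in $L^1$. The limits form a periodic schedule $0\le\bar b_t\le B$, with deterministic flows $\bar P_t$ and cost $D$. The cross terms vanish along the subsequence, so
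$$J\ge D+\liminf_{T\to\infty}\frac1T\sum_{t\le T}\mathbb E\int r(P_t-\bar P_t)^2 .\tag{19}$$
The pair $(b-\bar b,P-\bar P)$ satisfies the hypotheses of Lemma 3 with $U=B-\bar b_{t_+}$ and $V=\bar b_{t_-}$.

It suffices to argue along sequences of plans with $\varepsilon\to0$, on which $D$ either stays bounded below or tends to zero. In the first case, taking $S=\sqrt\varepsilon$ shows that the minimum in (1) is at most $J_0(B_{\rm tot})+o(1)\le(1+o(1))D$, as required. So assume $D\to0$.

Let $\chi$ equal $1$ within distance $d_0$ of the root, equal $0$ beyond distance $\eta$, and be affine in the logarithm of the distance in between. Fix $d_0$ so small that Hardy's inequality gives
$$\int(\chi\phi)'^2/r\le(1+\eta)\int\phi'^2/r\qquad\text{whenever }\phi(\text{root})=0 .$$
Define
$$S=\max\Big\{\varepsilon^{5/6},\ \int(1-\chi)(U+V)\Big\}.$$
For small $\varepsilon$ we have $S\le B_{\rm tot}$. This follows from (18) if $p\ne0$, and from $U+V=B$ if $p=0$.

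Partition $\{\chi=0\}$ into fixed short intervals $I$, and put $r_I=\min_Ir$. Apply Lemma 3 on each with $s=s_I:=\int_I(U+V)+\eta S|I|$. Hölder's inequality gives
$$\sum_I\frac{r_I|I|^3}{s_I^2}\ge\frac{(\sum_Ir_I^{1/3}|I|)^3}{(\sum_Is_I)^2}\ge(1-O(\eta))\frac{Z^3}{S^2}.$$
Together with (19), this yields
$$J\ge D+(1-O(\eta)-o(1))R_\varepsilon(S).\tag{20}$$

Now consider the schedule $\chi\bar b_t+(1-\chi)\alpha\Theta(t)$. Its net injections are those of $\bar b$ multiplied by $\chi$. By (17), its cost is at most $(1+\eta)D$. By (18), its capacity is at most
$$\int\chi B+\int(1-\chi)\bar B\le B_{\rm tot}-S+\delta,$$
where $\delta=C\sqrt D+\varepsilon^{5/6}\mathbf 1\{S=\varepsilon^{5/6}\}$. Lemma 4 then gives
$$J_0(B_{\rm tot}-S)\le(1+\eta)^2D+C_\eta\delta^3 .$$
We have $D^{3/2}=o(D)$. Also $\varepsilon^{5/2}=o(R_\varepsilon(\varepsilon^{5/6}))$, since $R_\varepsilon(\varepsilon^{5/6})\ge\varepsilon^{7/3}$ for small $\varepsilon$. Thus $\delta^3=o(D+R_\varepsilon(S))$. Combining this with (20) and letting $\eta\to0$ proves (1). ∎

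*Proof of Theorem 2:* Throughout the range of the minimum in (1), $\Lambda$ is of order $\log(1/\varepsilon)$. Let $B_{\rm tot}=B_m+S$. By Lemma 4, a reserve exceeding $S$ by a fixed amount incurs a deterministic cost bounded away from zero. A reserve tending to zero costs much more than $R_\varepsilon(S)$. For reserves bounded away from zero, $\Lambda\sim\Lambda(\varepsilon^{-2},H)$. The minimum is therefore asymptotic to $R_\varepsilon(S)$. This proves 1), and the upper-bound construction proves the first claim of 2).

Now take an asymptotically optimal family, and a weak limit $B_\infty$ of its placements. By (19), $D\to0$. By (18), $U+V$ converges away from the root to $\mu=B_\infty-\bar B$. Hence $\mu$ is a nonnegative measure of mass at most $S$.

Consider any finite family of closed intervals with disjoint interiors that avoid the vertices. Apply Lemma 3 on each, with $s$ slightly larger than $\mu(I)$. With (19) and part 1), this gives
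$$\sum_I\frac{r_I|I|^3}{\mu(I)^2}\le\frac{Z^3}{S^2}.$$
Let $f$ be the density of the absolutely continuous part of $\mu$. Refining the intervals, Lebesgue differentiation and Fatou's lemma give $\int r/f^2\le Z^3/S^2$. On the other hand, Hölder's inequality gives
$$Z^3\le\Big(\int r/f^2\Big)\Big(\int f\Big)^2 .$$
Since $\int f\le S$, equality holds throughout. So $\mu$ has no singular part and $f=Sr^{1/3}/Z$, which is (2).

For 3), Lemma 4 shows that the expression minimized in (1) is of order $S^3+\varepsilon^4\log^2(1/\varepsilon)/S^2$. It is smallest for $S$ of order $(\varepsilon^2\log(1/\varepsilon))^{2/5}$, which lies in the allowed range. ∎

*Proof of Theorem 3:* Divide all energies by $n$ and put $\varepsilon=n^{-1/2}$. The bus injections then have the law of the continuous injections integrated over the cells. The discrete loss is $n^3\int rP_t^2$, with $P_t$ constant on cells.

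Moving the load of each cell to its right endpoint changes the flow by $O(1/n)$ in root mean square. The same holds for the storage in (2), whose density is bounded. The discrete operator can simulate the noise inside the cells from the seed. So the plan of Theorem 2 gives a discrete plan.

Conversely, a discrete plan gives a continuous one by spreading each device over an arbitrarily short interval. In both directions the error $O(1/n)$ is negligible against the optimal root-mean-square flow, which is of order $(\log n)/n$. Theorem 2(1) now gives the result. ∎

## V. Conclusion

For small independent Gaussian load fluctuations on a linearized radial network with ideal storage, we have determined the optimal loss to leading order under hard energy limits and any forecast horizon. An asymptotically optimal plan adds a reserve to a deterministic plan. The reserve follows a local cube-root rule, and the forecast enters only through the factor $\Lambda$.

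Several questions remain. The results are asymptotic and carry no rate of convergence; since the number of scales grows only logarithmically, corrections may be substantial on short feeders. The policy also requires communication along each line, and the cost of restricting it is not determined here. Finally, correlated or non-Gaussian fluctuations, power limits, conversion losses and nonlinear power flow lie outside the model.
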